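# Why Lookahead Generalizes Better Than Every SGD Schedule on Rough Losses, and Beyond

Claude

*Autonomous unpublished manuscript*

This paper proves that lookahead improves the worst-case statistical rate of its own inner optimizer. We consider arbitrarily nonconvex losses whose population risk is convex with Hessian trace at most $\Lambda$. With $n$ samples, lookahead around noisy SGD has excess risk $O((\Lambda^{3/2}/n)^{2/7})$ in every dimension. Noisy SGD alone has worst-case excess risk $\tilde\Omega((\Lambda^2/n)^{1/4})$ after polynomially many steps, whatever its learning rates, batch sizes, noise levels and averaging rule. A stagewise variant of lookahead attains $O((\Lambda/n)^{1/3})$, which no learner can improve.

Sections 1–3 give the background and setting. Sec. 4 compares lookahead with SGD, and Sec. 5 treats the stagewise variant. Appendix A states the limitations, Appendix B collects lemmas, and Appendices C and D prove the results of Secs. 4 and 5.

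## 1 Introduction

Lookahead [1] runs an inner optimizer for $k$ steps and keeps a fraction $\alpha$ of the resulting displacement. Zhou et al. [2] asked why it generalizes better than SGD, and bounded its optimization and generalization errors. Two questions remain after their analysis.

The first is whether lookahead improves any rate. Comparing two upper bounds cannot decide this, and the convex bound in [2] is matched by the bound for SGD with learning rate $\alpha\eta$.

The second is what happens when the training loss is neither convex nor Polyak–Łojasiewicz (PL). Appendix A of the supplement to [2] asks for an excess risk analysis that does not pass through the suboptimality of the training loss.

We address both questions by putting all the geometric assumptions on the population risk. The training loss may have any number of spurious local minima. The table gives our worst-case bounds up to constants, with $N$ the number of SGD steps.

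| Method | Excess risk | Samples for accuracy $\varepsilon$ |
|---|---|---|
| SGD, any schedule and noise level (Theorem 4) | $\ge(\Lambda^2/n)^{1/4}/\sqrt{\log N}$ | $\ge\Lambda^2\varepsilon^{-4}/\log^2N$ |
| Lookahead (Theorem 2) | $\le(\Lambda^{3/2}/n)^{2/7}$ | $\le\Lambda^{3/2}\varepsilon^{-7/2}$ |
| Stagewise lookahead (Theorem 6) | $\le(\Lambda/n)^{1/3}$ | $\le\Lambda\varepsilon^{-3}$ |
| Any learner (Theorem 7) | $\ge(\Lambda/n)^{1/3}$ | $\ge\Lambda\varepsilon^{-3}$ |

The first two rows concern the same problem class and the same sampling of the data. The lookahead in the second row has constant hyperparameters.

**Source of the gap.** Sampling error creates barriers of height about $n^{-1/2}$ in the training loss. SGD needs noise to cross them, but it keeps that noise in every coordinate, and this drives it away from the minimizer. Lookahead multiplies the drift of the inner loop by $\alpha$ and its variance by $\alpha^2$. Its fast weights can therefore average over the barriers while its slow weights stay accurate. The noise left in the slow weights is still enough to make them stable under a change of one sample.

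## 2 Related Work

**Lookahead.** Li and Lei [3] sharpen the convex bounds of [2] and remove the Lipschitz assumption. Agarwala [4] shows that an outer rate above one can speed up convergence in linear regression. Arnaboldi et al. [5] show that two steps on the same sample beat one-pass SGD on Gaussian index models. These works do not give a worst-case lower bound against all multi-pass SGD schedules.

**Rough training losses.** A convex population risk with nonconvex losses is studied in [6]. The standard guarantee there scales as $G/\sqrt n$ for $G$-Lipschitz losses, which is vacuous when $G$ is large. Other work assumes that the training loss is uniformly close to a benign function [7–10] and obtains dimension-dependent tolerances. Theorems 1–3 and 6 need no uniform convergence. The exponent $1/3$ also arises from balancing the terms of a Gaussian PAC-Bayes bound [11], although that bound does not supply an efficient optimizer.

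**Borrowed ideas.** Gaussian smoothing is classical [12]. Its link to gradient noise appears in [13], to an inner Langevin loop in [14], and to noise that is later undone in [15]. Our stability argument combines the analysis of Langevin dynamics in [16] with leave-one-out KL stability [17]. The barrier in Theorem 4 is related to the entropic barriers for MCMC in [18]. The hidden direction in Theorem 5(3) follows [9, 19].

## 3 Notations and Preliminaries

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$. For a loss $f(\theta;z)$ on $\mathbb R^d$, write
$$F=\mathbb E_zf(\cdot;z),\qquad F_S=\frac1n\sum_{i=1}^nf(\cdot;z_i),\qquad F^*=\inf F.$$
The initial point $\theta_0$ is given. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $c,C$ denote positive absolute constants.

**Assumption 1 (losses).** Each $f(\cdot;z)$ is $G$-Lipschitz, with $G\ge1$. One of the following holds for all $\theta$:

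- (b) $|f(\theta;z)-F(\theta)|\le1$ for all $z$;
- (v) $\operatorname{Var}_z f(\theta;z)\le1$.

Here $\nabla f$ is a measurable map, bounded by $G$, that equals the gradient almost everywhere. Condition (b) implies (v).

**Assumption 2 (flat risk).** $F$ is $C^2$, and the nuclear norm of $\nabla^2F$ is everywhere at most $\Lambda$, where $1\le\Lambda\le n$.

**Assumption 3 (convex risk).** $F$ is convex and has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le1$.

The two unit constants only fix the scales of $f$ and $\theta$. In our upper bounds, $G$ affects the number of iterations but not the risk.

**Algorithm 1 (lookahead).** For $t=0,\dots,T-1$, set $v_0=\theta_t$ and compute
$$v_{\tau+1}=v_\tau-\eta\nabla f(v_\tau;z_{i_\tau})+\sigma\xi_\tau\quad(0\le\tau<k),\qquad \theta_{t+1}=(1-\alpha)\theta_t+\alpha v_k.$$
The indices $i_\tau$ are uniform on $[n]$, the vectors $\xi_\tau$ are standard Gaussian, and all are independent.

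Three quantities describe a run: the spread $s$ of the fast weights, the accumulated spread $\varsigma\ge s$ of the slow weights, and the effective training time $H$. Given these, choose integers $k,T$ and set
$$k\ge4Gns,\quad T\ge\max\Big\{36G^4H^2n^2,\frac{\varsigma^2}{s^2}\Big\},\quad \sigma=\frac s{\sqrt k},\quad\alpha=\frac{\varsigma}{s\sqrt T},\quad\eta=\frac H{\alpha kT}.\tag{1}$$
Then $\alpha\in(0,1]$. In Theorems 2, 3 and 5, the smallest admissible $kT$ is polynomial in $n$ and $G$ and does not depend on $d$.

With $s_\tau=s\sqrt{\tau/k}$ and $\zeta\sim\mathcal N(0,I)$, define the smoothing operator
$$K\varphi(\theta)=\frac1k\sum_{\tau=1}^k\mathbb E\,\varphi(\theta+s_\tau\zeta).$$

## 4 Excess Risk Analysis of Lookahead

### 4.1 Generalization on General Nonconvex Losses

The first result assumes nothing about the shape of $F$ or $F_S$.

**Theorem 1.** Under Assumption 1(b) and (1), every $t\le T$ satisfies
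$$\big|\mathbb E[F(\theta_t)-F_S(\theta_t)]\big|\le\frac{3H}{ns\varsigma}+\frac1n,$$
$$\|\nabla KF_S(\theta_t)-\nabla KF(\theta_t)\|_{L^2}\le\delta:=\frac{6H}{ns^2\varsigma}+\frac3{s\sqrt n}.$$

Stability bounds for Langevin dynamics [16] contain $G$. In the first bound, $1/s$ takes its place. The second bound says that the slow weights follow a smoothed population gradient. We can therefore analyze their progress on $F$ directly, without comparing $F_S(\theta_t)$ with $\inf F_S$.

### 4.2 Excess Risk and Stationarity

**Theorem 2.** Suppose Assumptions 1(b), 2 and 3 hold and $n\ge\Lambda^{3/2}$. Let $\varepsilon=(\Lambda^{3/2}/n)^{2/7}$, and use (1) with $s^2=\varsigma^2=\varepsilon/\Lambda$ and $H=1/\varepsilon$. Then $\bar\theta=\frac1T\sum_{t<T}\theta_t$ satisfies
$$\mathbb EF(\bar\theta)-F^*\le C\big(\Lambda^{3/2}/n\big)^{2/7}.$$

**Theorem 3.** Suppose Assumptions 1(b) and 2 hold and $F(\theta_0)-F^*\le1$. Let $\varepsilon=\Lambda^{1/2}n^{-1/5}$, and use (1) with $s=\varepsilon/\Lambda$, $\varsigma=\Lambda^{-1/2}$ and $H=\varepsilon^{-2}$. Then
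$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le C\Lambda n^{-2/5}.$$

Theorem 3 allows a general nonconvex population risk. If $F$ satisfies the PL condition, it also bounds the excess risk, with no such condition on $F_S$.

### 4.3 Comparison with SGD

An *SGD method* starts at $\theta_0$ and makes $N$ updates
$$\theta_{t+1}=\theta_t-\frac{\eta_t}{|B_t|}\sum_{i\in B_t}\nabla f(\theta_t;z_i)+\sigma_t\xi_t,$$
where $\xi_t$ is a fresh standard Gaussian vector. The values $\eta_t\ge0$, $\sigma_t\ge0$ and $|B_t|\le n$ may depend on private randomness and on all iterates, losses and gradients observed so far. The output $\hat\theta$ is any function of this history.

This definition includes plain SGD, full-batch gradient descent, Langevin dynamics, annealing, cyclic schedules and every form of iterate averaging.

**Theorem 4.** Let $G\ge Cn^5$, $1\le\Lambda\le n$ and $2\le N\le e^{\sqrt n}$.

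1. Consider any SGD method that draws $B_t$ uniformly, with or without replacement, after choosing its size and $\eta_t$. There is a problem satisfying Assumptions 1(b), 2 and 3 on which
$$\mathbb EF(\hat\theta)-F^*\ge\frac c{\sqrt{\log N}}\Big(\frac{\Lambda^2}n\Big)^{1/4}.$$
2. With Assumption 1(v) in place of 1(b), the same bound holds for every rule for selecting batches, even if $\eta_t$ depends on the current batch.

**Corollary 1.** Take $\Lambda=1$ and $G=Cn^5$ under Assumptions 1(b), 2 and 3. Lookahead attains worst-case excess risk $O(n^{-2/7})$ in polynomially many steps. An SGD method with uniform batches needs $\exp(\Omega(n^{1/14}))$ steps to match it.

### 4.4 Optimality under Uniform Convergence

We next use the model of [7–10], where the only information about the sample is $\sup_\theta|F_S(\theta)-F(\theta)|\le\nu$. In this model Algorithm 1 is optimal, up to a logarithm, among all algorithms that make polynomially many evaluations.

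**Theorem 5.** Let $1/n\le\nu\le1$. Consider all pairs $(F_S,F)$ at uniform distance at most $\nu$, where $F$ and the losses are $G$-Lipschitz and $F$ satisfies Assumptions 2 and 3.

1. With the parameters of Theorem 2 and $\varepsilon=(\Lambda\nu^2)^{1/3}$, Algorithm 1 has expected excess risk at most $C(\Lambda\nu^2)^{1/3}$.

If also $G\ge Cn^5$ and $2\le N\le\exp(\min\{\sqrt n,1/\nu\})$, then:

2. Every SGD method has worst-case expected excess risk at least $c(\Lambda\nu/\log N)^{1/2}$.
3. Every randomized algorithm that evaluates the losses and their gradients at $N$ points has worst-case expected excess risk at least $c(\Lambda\nu^2/\log N)^{1/3}$.

## 5 Stagewise Extrapolated Lookahead

The first term of $\delta$ is the cost of revisiting samples as the slow weights move. We remove it by giving each sample its own stage. The slow weights barely move during a stage, and their displacement is enlarged at its end.

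**Algorithm 2.** Set $w_0=\theta_0$. For $q=1,\dots,n$, run Algorithm 1 from $w_{q-1}$ on the single sample $z_q$, obtaining $\theta_T$, and put
$$w_q=w_{q-1}+\gamma(\theta_T-w_{q-1}).$$
Return a uniformly chosen $\hat w\in\{w_0,\dots,w_{n-1}\}$.

In effect, this is one pass of SGD over the smoothed losses. It tolerates unbounded noise. It also allows the weak quasi-convexity used in [2], which we impose only on $F$.

**Theorem 6.** Suppose Assumptions 1(v) and 2 hold. Suppose a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le1$ satisfies
$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\rho\,(F(\theta)-F^*)\quad\text{for all }\theta,$$
where $\rho\in(0,1]$. There are hyperparameters for which Algorithm 2 uses $\mathrm{poly}(n,G,d)$ gradients and
$$\mathbb EF(\hat w)-F^*\le C\rho^{-2}(\Lambda/n)^{1/3}.$$

A convex risk has $\rho=1$, and then the rate is optimal up to a constant.

**Theorem 7.** Let $G\ge\sqrt n$ and $1\le\Lambda\le n$. For every learner, even one that knows $f$ and has unlimited computation, some problem satisfying Assumptions 1(b), 2 and 3 gives expected excess risk at least $(\Lambda/n)^{1/3}/480$.

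## A Limitation Discussion

The upper bounds use injected Gaussian noise, a large $k$ and a small $\alpha$. They say nothing about the customary setting $k=5$, $\alpha=1/2$. Algorithm 2 also needs an extrapolation step.

Theorem 4 does not cover momentum, preconditioning, local regularization or correlated noise. Its losses are Lipschitz and piecewise smooth, whereas [2] assumes smooth losses. Arbitrary data orders are covered only under Assumption 1(v).

We do not prove that the exponent $2/7$ is sharp for Algorithm 1, or that SGD attains the exponent $1/4$. The separation depends on neither statement. Theorem 3 has no accompanying lower bound.

## B Auxiliary Lemmas

**Lemma 1.** Let $a_z=\nabla K(f(\cdot;z)-F)$.

1. If $\varphi$ is $G$-Lipschitz, then $\nabla K\varphi$ is $2G/s$-Lipschitz. If $|\varphi|\le\nu$, then $\|\nabla K\varphi\|\le2\nu/s$.
2. For every $\theta$, $\mathbb E_za_z(\theta)=0$. Assumption 1(b) gives $\|a_z(\theta)\|\le2/s$, and Assumption 1(v) gives $\|a_z(\theta)\|_{L^2}\le2/s$.
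3. Under Assumption 2, both $\varphi=F$ and $\varphi=KF$ are $\Lambda$-smooth and satisfy $|\mathbb E\varphi(\theta+u\zeta)-\varphi(\theta)|\le\Lambda u^2/2$. Also $|KF-F|\le\Lambda s^2/2$ and $\|\nabla KF-\nabla F\|\le2\Lambda s$.

*Proof.* For a unit vector $e$, Gaussian integration by parts and Cauchy–Schwarz give
$$|\langle e,\nabla\mathbb E\varphi(\theta+u\zeta)\rangle|=\frac1u\big|\mathbb E[\varphi(\theta+u\zeta)\langle e,\zeta\rangle]\big|\le\frac1u\|\varphi(\theta+u\zeta)\|_{L^2}.$$
Moreover, $\frac1k\sum_{\tau=1}^k1/s_\tau\le2/s$. Applying these facts to $\varphi$ and to its directional derivatives proves part 1. Fubini's theorem and Minkowski's inequality then give part 2.

For part 3, averaging preserves the nuclear norm bound, which controls both the operator norm and the trace. The heat equation gives the bounds on function values. Finally, $\varphi=KF-F$ is $2\Lambda$-smooth, so $\|\nabla\varphi\|^2\le4\Lambda(\varphi-\inf\varphi)\le4\Lambda^2s^2$. □

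**Lemma 2.** Let $X_{t+1}=X_t+A_t+u\xi_t$, where $X_t$ and $A_t$ are adapted to a filtration $(\mathcal F_t)$ and $\xi_t\sim\mathcal N(0,I)$ is independent of $\mathcal F_t$. Let $Y_{t+1}=Y_t+A(Y_t)+u\xi'_t$ be a Markov chain with the same deterministic start and standard Gaussian noise. Then
$$\mathrm{KL}(X_{0:T}\,\|\,Y_{0:T})\le\frac1{2u^2}\sum_{t<T}\mathbb E\|A_t-A(X_t)\|^2.$$

*Proof.* Given $X_{0:t}$, the law of $X_{t+1}$ is a mixture of the laws $\mathcal N(X_t+A_t,u^2I)$. Use the convexity of KL and the formula for two Gaussians at each step, then sum by the chain rule. □

From now on, $\mathcal F_t$ is generated by $S$ and all randomness before outer iteration $t$. Let $h=\alpha\eta k$, and let $\bar g_t$ be the mean of the $k$ gradients used in that iteration. Then
$$\theta_{t+1}=\theta_t-h\bar g_t+\alpha s\zeta_t,\tag{2}$$
where $\zeta_t=k^{-1/2}\sum_\tau\xi_\tau$ is standard Gaussian and independent of $\mathcal F_t$. Put $b_t=\mathbb E[\bar g_t\mid\mathcal F_t]$.

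**Lemma 3.** $\|b_t-\nabla KF_S(\theta_t)\|\le k\eta G^2/s+2G/k$.

*Proof.* Condition on $\mathcal F_t$, so that $b_t=\frac1k\sum_{\tau=0}^{k-1}\mathbb E\nabla F_S(v_\tau)$. For $1\le\tau<k$, Lemma 2 with $A=0$ gives
$$\mathrm{KL}\big(v_\tau\,\|\,\mathcal N(\theta_t,s_\tau^2I)\big)\le\frac{k\eta^2G^2}{2\sigma^2}=\frac{(k\eta G)^2}{2s^2}.$$
By Pinsker's inequality, replacing $v_\tau$ with $\theta_t+s_\tau\zeta$ changes the expected gradient by at most $k\eta G^2/s$. Replacing the term $\tau=0$ with the Gaussian term $\tau=k$ costs at most $2G/k$. The resulting average is $\nabla KF_S(\theta_t)$. □

## C Proof of the Results in Sec. 4

### C.1 Proof of Theorem 1

**Step 1. A nearby process with predictable drift.** In (2), $\bar g_t$ is correlated with $\zeta_t$. To separate them, define
$$M_t=h\sum_{l<t}(\bar g_l-b_l),\qquad x_t=\theta_t+M_t.$$
Then
$$x_{t+1}=x_t-hb_t+\alpha s\zeta_t.\tag{3}$$
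Since $M_t$ is a martingale and $h=H/T$, the choice (1) gives
$$\|M_t\|_{L^2}\le\frac{GH}{\sqrt T}\le\frac1{6Gn}.\tag{4}$$
Also $k\eta=Hs/(\varsigma\sqrt T)\le H/\sqrt T$. Hence
$$\|b_t-\nabla KF_S(x_t)\|_{L^2}\overset{①}{\le}\frac{k\eta G^2}s+\frac{2G}k+\frac{2G}s\|M_t\|_{L^2}\overset{②}{\le}\Big(\frac16+\frac12+\frac13\Big)\frac1{ns}=\frac1{ns},\tag{5}$$
where ① uses Lemmas 3 and 1, and ② uses (1) and (4).

**Step 2. Stability in one sample.** Fix $i$, and let $S_{-i}$ denote the other samples. The vector field $\nabla KF_S-a_{z_i}/n$ depends on the data only through $S_{-i}$. By (5) and Lemma 1, its value at $x_t$ is within $3/(ns)$ of $b_t$ in $L^2$.

Given $S$, use Lemma 2 to compare (3) with the chain that has this field in place of $b_t$. The law of that chain does not depend on $z_i$. Averaging over $S$ therefore bounds the conditional mutual information:
$$I(z_i;x_t\mid S_{-i})\le\frac{Th^2}{2\alpha^2s^2}\cdot\frac9{n^2s^2}=\frac{9H^2}{2n^2s^2\varsigma^2}.$$
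Let $\pi_i$ be the total variation distance between $\mathcal D$ and the law of $z_i$ given $(x_t,S_{-i})$. Pinsker's inequality gives
$$\|\pi_i\|_{L^2}\le\frac{3H}{2ns\varsigma}.$$

**Step 3. Generalization of values and gradients.** By Assumption 1(b),
$$|\mathbb E[f(x_t;z_i)-F(x_t)]|\le2\mathbb E\pi_i.$$
Average over $i$, and use (4) to pass from $x_t$ to $\theta_t$. This proves the first claim.

Next write $a_i=a_{z_i}(x_t)$ and $e=\frac1n\sum_ia_i=\nabla KF_S(x_t)-\nabla KF(x_t)$. Lemma 1 gives
$$\big\|\mathbb E[a_i\mid x_t,S_{-i}]\big\|_{L^2}\le\frac4s\|\pi_i\|_{L^2}\le\beta:=\frac{6H}{ns^2\varsigma}.$$
The vector $e-a_i/n$ is a function of $(x_t,S_{-i})$. With $\beta'=2/(s\sqrt n)$, it follows that
$$\|e\|_{L^2}^2=\frac1n\sum_i\mathbb E\Big\langle a_i,e-\frac{a_i}n\Big\rangle+\frac1{n^2}\sum_i\mathbb E\|a_i\|^2\le\beta\big(\|e\|_{L^2}+\beta'\big)+\beta'^2.$$
Thus $\|e\|_{L^2}\le\beta+\beta'$. Passing to $\theta_t$ adds at most $(4G/s)\|M_t\|_{L^2}\le1/(ns)$, which proves the second claim. Combining the bound on $e$ with (5) also gives
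$$\|b_t-\nabla KF(x_t)\|_{L^2}\le\delta.\tag{6}$$
□

### C.2 Proof of Theorem 2

**Step 1. Generalization error.** We have $\varepsilon\le1$ and $\Lambda/n\le\Lambda^{3/2}/n=\varepsilon^{7/2}\le\varepsilon^3$. Therefore (6) gives
$$\|b_t-\nabla KF(x_t)\|_{L^2}\le\frac{6\Lambda^{3/2}}{n\varepsilon^{5/2}}+3\sqrt{\frac\Lambda{n\varepsilon}}\le9\varepsilon.\tag{7}$$

**Step 2. Optimization error on the population risk.** The accumulated noise $W_t=\alpha s\sum_{l<t}\zeta_l$ has a norm that grows with $d$. We therefore compare $x_t$ with the moving point $\theta^*+W_t$.

Put $y_t=x_t-\theta^*-W_t$, so that $y_{t+1}=y_t-hb_t$. Then
$$\mathbb E\langle\nabla KF(x_t),y_t\rangle\overset{①}{\ge}\mathbb E[KF(x_t)-KF(\theta^*+W_t)]\overset{②}{\ge}\mathbb EF(x_t)-F^*-\varepsilon.$$
Here ① is the convexity of $KF$. For ②, Jensen's inequality gives $KF\ge F$, and Lemma 1 gives $\mathbb EKF(\theta^*+W_t)\le F^*+\Lambda(s^2+\varsigma^2)/2$.

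Let $D=\max_{t\le T}\|y_t\|_{L^2}$. Expand $\|y_{t+1}\|^2$, apply (7), and sum. For every $t\le T$,
$$\|y_t\|_{L^2}^2+2h\sum_{l<t}\big(\mathbb EF(x_l)-F^*\big)\le1+2H\varepsilon+18H\varepsilon D+\frac{H^2G^2}T\le4+18D.$$

**Step 3. Excess risk.** Both terms on the left are nonnegative, so $D^2\le4+18D$ and $D\le19$. Taking $t=T$ gives
$$\frac1T\sum_{t<T}\mathbb EF(x_t)-F^*\le173\varepsilon.$$
By (4), replacing $x_t$ with $\theta_t$ costs at most $1/(6n)\le\varepsilon$. The convexity of $F$ then gives the bound for $\bar\theta$. □

### C.3 Proof of Theorem 3

Here $\varsigma/s=n^{1/5}\ge1$, and
$$\delta=\frac{6\Lambda^{5/2}}{n\varepsilon^4}+\frac{3\Lambda}{\varepsilon\sqrt n}\le9\varepsilon.$$
Apply Lemma 1 to the noise in (3), and apply smoothness and (6) to its drift. This gives
$$\mathbb EKF(x_{t+1})\le\mathbb EKF(x_t)-\frac h2\mathbb E\|\nabla KF(x_t)\|^2+\frac{h\delta^2}2+\frac{\Lambda h^2G^2}2+\frac{\Lambda\varsigma^2}{2T}.$$
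We have $KF\ge F^*$ and $KF(x_0)\le F^*+1+\Lambda s^2/2$. Each of $\Lambda s^2$, $\Lambda\varsigma^2$ and $\Lambda H^2G^2/T$ is at most one. Summing over $t$ yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla KF(x_t)\|^2\le\frac5H+\delta^2\le86\varepsilon^2.$$
Finally, Lemma 1 and (4) give
$$\|\nabla F(\theta_t)-\nabla KF(x_t)\|_{L^2}\le\frac\Lambda{6n}+2\Lambda s\le3\varepsilon.\qquad\square$$

### C.4 Proof of Theorem 4 and Corollary 1

We construct two risks that agree outside a ball, and show that sampling error keeps SGD out of that ball. A barrier height $\nu\in(0,1]$ will be chosen in Step 4. Set
$$\lambda=2\log_2(1024(N+1)),\qquad d=\Big\lceil\max\big\{\lambda,\sqrt{\Lambda\lambda/\nu}\big\}\Big\rceil,\qquad\mu=\frac\Lambda{2d},$$
$$r=\frac14,\qquad r_1=r\Big(1+\frac\lambda d\Big)\le\frac12.$$
In particular $d\ge18$. Translate the coordinates so that $\|\theta_0\|=1/2$.

**Step 1. Two population risks.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,r/2]$ and zero on $[r,\infty)$. For a unit vector $u$, put
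$$F_0(\theta)=\mu\sqrt{1+\|\theta\|^2},\qquad F_u(\theta)=F_0(\theta)+c_0\mu\langle u,\theta\rangle\chi(\|\theta\|).$$
The Hessian of $\langle u,\theta\rangle\chi(\|\theta\|)$ has operator norm bounded by an absolute constant. Choose $c_0\le1/8$ so that $c_0$ times this constant is at most $1/2$.

We have $0\preceq\nabla^2F_0\preceq\mu I$ everywhere, and $\nabla^2F_0\succeq\mu I/2$ on the ball of radius $r$. Hence $F_u$ is convex and its Hessian has trace at most $2\mu d=\Lambda$.

Moreover $F_u(-c_0u)\le\mu(1-c_0^2/2)$, whereas $F_u\ge\mu$ outside the ball. So the minimizer lies in the ball, and Assumptions 2 and 3 hold. Since $F_u+F_{-u}=2F_0\ge2\mu$, every $\theta$ satisfies
$$\big(F_u(\theta)-F_u^*\big)+\big(F_{-u}(\theta)-F_{-u}^*\big)\ge c_0^2\mu.\tag{8}$$

**Step 2. The rough part of the loss.** Let $m(\theta)$ be $\|\theta\|$ clipped to $[r,r_1]$, and let $\omega=8n^2d(\Lambda+d)$. Define
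$$\psi(\theta)=\frac{r_1-m(\theta)}{2(r_1-r)}+\operatorname{dist}\Big(\frac{\omega\min_j|\theta_j|}{m(\theta)},\ \mathbb Z\Big).$$
Here and in Step 3, $\theta_j$ denotes a coordinate. The function $\psi$ takes values in $[0,1]$ and is $(4\omega+d)$-Lipschitz. Its first term is a radial wall. Its second term keeps gradients nearly tangential, so that a long step cannot jump the wall. At a kink, $\nabla\psi$ is the gradient of an active smooth piece.

For a mean-zero scalar $z$, take
$$f_\pm(\theta;z)=F_{\pm e_1}(\theta)+z\psi(\theta).$$
Condition on the sample, and let $\bar z_t$ be the mean of $z_i$ over $B_t$. Suppose for now that
$$\frac1{2n^2}\le|\bar z_t|\le1,\qquad\mathbb E[\bar z_t\mid\text{history},\eta_t]\ge\nu.\tag{9}$$

**Step 3. SGD stays outside the ball.** Put $a=(d-2)/2$ and
$$\Phi(\theta)=\min\{1,(r/\|\theta\|)^{2a}\}.$$
This function is superharmonic on $\mathbb R^d$. Adding isotropic Gaussian noise of any variance therefore cannot increase its expectation. It remains to examine a gradient step $\theta'=\theta-\eta g$. Let $j$ be the active coordinate in $\psi$, so that $|\theta_j|\le\|\theta\|/\sqrt d$.

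*Case I: $\|\theta\|\ge r_1$.* Here $g=\nabla F_0(\theta)\pm Ae_j$, where $A=|\bar z_t|\omega/r_1\ge2\mu\sqrt d$. Since $\|\nabla F_0\|\le\mu$,
$$\frac{|\langle g,\theta\rangle|}{\|g\|\,\|\theta\|}\le\frac{\mu+A/\sqrt d}{A-\mu}\le\frac3{\sqrt d}.$$
Thus $\|\theta'\|^2\ge(1-9/d)\|\theta\|^2$ for every $\eta$. As $d\ge18$,
$$\Phi(\theta')\le(1-9/d)^{-d/2}(r/r_1)^{2a}\le512\,(r/r_1)^{2a}.$$

*Case II: $r<\|\theta\|<r_1$.* Here the second term of $\psi$ depends only on the direction of $\theta$. Write $g=g_r\,\theta/\|\theta\|+g_\perp$ with $g_\perp\perp\theta$. Then
$$g_r=\frac{\mu\|\theta\|}{\sqrt{1+\|\theta\|^2}}-\frac{2d\bar z_t}\lambda,\qquad\|g_\perp\|=\frac{|\bar z_t|\,\omega}{\|\theta\|}\sqrt{1-\frac{\theta_j^2}{\|\theta\|^2}}.$$
By (9) and the choices of $d$ and $\omega$,
$$|g_r|\le\Lambda+d,\qquad\|g_\perp\|\ge4d(\Lambda+d),\qquad\mathbb Eg_r\le\frac\mu2-\frac{2d\nu}\lambda\le0.$$

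If $4d(\Lambda+d)\eta\ge\|\theta\|$, then $\|\theta'\|\ge\eta\|g_\perp\|\ge\|\theta\|$, so $\Phi$ does not increase.

Otherwise $p=\eta g_r/\|\theta\|$ satisfies $|2ap|\le1/2$, and
$$\frac{\|\theta'\|^2}{\|\theta\|^2}\ge1-2p+16d^2p^2\overset{①}{\ge}(1+2ap)^{-1/a}.$$
Inequality ① is Taylor's theorem: on this range, the second derivative of the right side in $p$ is at most $32(1+a)\le32d^2$. Therefore
$$\mathbb E\Phi(\theta')\le\Phi(\theta)(1+2a\,\mathbb Ep)\le\Phi(\theta).$$

Let $t_*$ be the first time at which $\|\theta_t\|\le r$. The two cases show that each update before $t_*$ raises $\mathbb E\Phi$ by at most $512(r/r_1)^{2a}$. Using $1+x\ge2^x$ on $[0,1]$, we obtain
$$\mathbb P(t_*\le N)\le\mathbb E\Phi(\theta_{N\wedge t_*})\le512(N+1)\Big(1+\frac\lambda d\Big)^{-(d-2)}\le512(N+1)\,2^{-\lambda/2}=\frac12.\tag{10}$$

**Step 4. The data distribution and the excess risk.** For part 1, let $z$ have mean zero and take values in $\{1,-1/\sqrt2\}$. Then Assumption 1(b) holds. A batch of size $b$ with $i$ positive and $l$ negative entries satisfies
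$$\Big|i-\frac l{\sqrt2}\Big|=\frac{|2i^2-l^2|}{2i+\sqrt2\,l}\ge\frac1{2b},$$
because $2i^2-l^2$ is a nonzero integer. This gives the first condition in (9).

By the central limit theorem, there is $c_1\in(0,1)$ such that, for every $n$, the sample mean is at least $c_1/\sqrt n$ with probability at least $c_1$. On this event, uniform batches satisfy (9) with $\nu=c_1/\sqrt n$.

For part 2, take $\nu=1/\sqrt{2n}$. Let $z=\nu$ with probability $1-1/(2n)$, and $z=-(2n-1)\nu$ otherwise. Its mean is zero and its variance is at most one. With probability at least $1/2$, every sample equals $\nu$. Then (9) holds for every rule for choosing batches and learning rates.

In both parts $d\le Cn$, so the losses are $Cn^5$-Lipschitz. Run the method on $f_+$ and $f_-$ with the same sample and the same randomness. The two histories agree until the iterate enters the ball. By (10), the outputs coincide with probability at least an absolute constant. By (8), one of the two problems then has expected excess risk at least $c\mu$.

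Since $\lambda\le C/\nu$, we have $d\le C\sqrt{\Lambda\lambda/\nu}$, and so
$$\mu\ge c\sqrt{\Lambda\nu/\log N}.\tag{11}$$
This proves Theorem 4. Corollary 1 follows by comparing $n^{-1/4}/\sqrt{\log N}$ with $n^{-2/7}$. □

### C.5 Proof of Theorem 5

**Part 1.** Lemma 1 and (5) give
$$\|b_t-\nabla KF(x_t)\|_{L^2}\le\frac{2\nu}s+\frac1{ns}\le3\varepsilon.$$
Thus (7) holds. Since $\varepsilon\ge1/n$, Steps 2 and 3 of Appendix C.2 apply unchanged.

**Part 2.** Use the construction of Appendix C.4 with every loss equal to $F_{\pm e_1}+\nu\psi$. Condition (9) holds. Also $d\le Cn^{5/4}$, so the losses are $Cn^5$-Lipschitz. Now apply (8), (10) and (11).

**Part 3.** Keep $\lambda$, but take $d=\lceil(\Lambda\sqrt\lambda/\nu)^{2/3}\rceil$ and $\mu=\Lambda/(2d)$ in the definition of $F_u$. Let $u$ be uniform on the sphere. Put $\ell(x)=\operatorname{sign}(x)(|x|-\sqrt{\lambda/d})_+$, and let every loss equal
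$$F_0(\theta)+c_0\mu\,\ell(\langle u,\theta\rangle)\,\chi(\|\theta\|).$$
This function is within $\mu\sqrt{\lambda/d}\le\nu$ of $F_u$.

Fix the algorithm's randomness and run it on $F_0$. A query $\theta$ can receive a different answer under $u$ only if $\|\theta\|\le1/4$ and $|\langle u,\theta\rangle|\ge\sqrt{\lambda/d}$. By the spherical cap bound, some query has this property with probability at most $2Ne^{-8\lambda}\le1/2$.

The complementary event is invariant under $u\mapsto-u$, and on it the output does not depend on $u$. By (8), the average excess risk is at least $c_0^2\mu/4\ge c(\Lambda\nu^2/\log N)^{1/3}$. □

## D Proof of the Results in Sec. 5

### D.1 Proof of Theorem 6

Set $\varepsilon=(\Lambda/n)^{1/3}\le1$, $s^2=\varepsilon/\Lambda$ and $\kappa=\rho s/(6\sqrt n)$.

**Step 1. One stage estimates a smoothed gradient.** Take $\sigma=s/\sqrt k$ and $\gamma=\kappa/(hT)$. By (2), $w_q=w_{q-1}-\kappa\hat g_q$, where
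$$\hat g_q=\frac1T\sum_{t<T}\Big(\bar g_t-\frac s{k\eta}\zeta_t\Big).$$
Within the stage, $\|\theta_t-w_{q-1}\|_{L^2}\le\alpha T(k\eta G+s\sqrt d)$. Lemmas 1 and 3, together with the orthogonality of martingale increments, give
$$\|\hat g_q-\nabla Kf(w_{q-1};z_q)\|_{L^2}\le\frac{2G}k+\frac{k\eta G^2}s+\frac{G+s\sqrt d/(k\eta)}{\sqrt T}+\frac{2G}s\alpha T(k\eta G+s\sqrt d).$$
Choose $k,\eta,T,\alpha$, in this order, so that each of the four terms is at most $\varepsilon/4$. Both $k$ and $T$ can be polynomial in $n,G,d$. We then have
$$\hat g_q=\nabla KF(w_{q-1})+a_{z_q}(w_{q-1})+R_q,\qquad\|R_q\|_{L^2}\le\varepsilon.$$
Since $z_q$ is independent of $w_{q-1}$, the middle term has conditional mean zero and second moment at most $4/s^2$.

**Step 2. Geometry of the smoothed risk.** Apply weak quasi-convexity at $w+s_\tau\zeta$. Gaussian integration by parts gives
$$\mathbb E\langle\nabla F(w+s_\tau\zeta),s_\tau\zeta\rangle=s_\tau^2\,\mathbb E\operatorname{tr}\nabla^2F(w+s_\tau\zeta)\le\Lambda s^2.$$
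Hence
$$\langle\nabla KF(w),w-\theta^*\rangle\ge\rho\,(KF(w)-F^*)-\varepsilon.$$
Smoothness and $KF\ge F^*$ also give $\|\nabla KF\|^2\le2\Lambda(KF-F^*)$.

**Step 3. Excess risk.** Put $D_q=\|w_q-\theta^*\|_{L^2}$, $D=\max_qD_q$ and $\Delta_q=\mathbb EKF(w_q)-F^*\ge0$. Steps 1 and 2 yield
$$D_q^2\le D_{q-1}^2-2\kappa(\rho\Delta_{q-1}-\varepsilon)+2\kappa\varepsilon D+3\kappa^2\Big(2\Lambda\Delta_{q-1}+\frac4{s^2}+\varepsilon^2\Big).$$
Our choices give $6\kappa\Lambda=\rho\varepsilon^2\le\rho$, $n\kappa=\rho/(6\varepsilon)$ and $n\kappa^2\le s^2/36$. Summing, we obtain
$$D_q^2+\kappa\rho\sum_{l<q}\Delta_l\le2+D/3\qquad(q\le n).$$
Thus $D\le2$ and $\frac1n\sum_{q<n}\Delta_q\le18\varepsilon/\rho^2$. The theorem follows from $F\le KF+\varepsilon/2$. □

### D.2 Proof of Theorem 7

We use Assouad's method. Take $\theta_0=0$, $d=\lceil(\Lambda^2n)^{1/3}\rceil\le n$ and $a=\frac13(\Lambda/n)^{1/3}$.

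**Step 1. The problems.** For $m\in\{\pm1\}^d$, a sample $z=(j,y)$ has $j$ uniform on $[d]$ and $y\in\{\pm1\}$ with $\mathbb E[y\mid j]=am_j$. Define
$$f(\theta;j,y)=\frac ad\sum_{i=1}^d\sqrt{1+d\theta_i^2}-\frac y4\arctan(\sqrt d\,\theta_j).$$
This loss is $\sqrt d$-Lipschitz, and $|f-F|\le\pi/4$. Its population risk is
$$F(\theta)=\frac ad\sum_{j=1}^d\phi(m_j\sqrt d\,\theta_j),\qquad\phi(x)=\sqrt{1+x^2}-\frac14\arctan x.$$
Direct differentiation shows that $0<\phi''\le3/2$ and that $\phi$ is minimized in $(0,1)$. Thus $F$ is convex, $\|\theta^*\|\le1$, and $\operatorname{tr}\nabla^2F\le3ad/2\le\Lambda$.

**Step 2. The testing bound.** We have $\phi\ge1$ on $(-\infty,0]$ and $\phi(1/4)\le1-1/40$. So each coordinate with $m_j\hat\theta_j\le0$ contributes at least $a/(40d)$ to the excess risk.

Two sign vectors that differ in one coordinate give sample laws with KL divergence
$$\frac{na}d\log\frac{1+a}{1-a}\le\frac{3na^2}d\le\frac13.$$
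Their total variation distance is therefore at most $1/2$. For uniform $m$, it follows that $\mathbb P(m_j\hat\theta_j\le0)\ge1/4$ for every $j$. The average excess risk is at least $a/160=(\Lambda/n)^{1/3}/480$. □
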